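# Stability Region of TDD Networks with ON/OFF Links: A Short Proof and Its Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a time division duplex (TDD) cell with independent ON/OFF links, where $K$ communications are relayed by the base station and $U$ communications end there. Ibrahim, Assaad, Sayrac and Ephremides described its stability region as a polytope generated by $2^K(K+U)!$ explicit points. Their description uses one time fraction $\alpha_i^*$ per relayed communication, and so presupposes that $0\le\alpha_i^*\le1$. Under this condition we give a short, self-contained proof that covers all scheduling policies and solves no Markov chain. It also shows that $(K+U)!$ of the points suffice. When the condition fails, we show that the stated formula is false and give the correct region. For the symmetric case, the trade-off between complexity and precision follows under the same condition.

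**Index Terms:** Stability region, relaying, priority policies, TDD networks.

## I. Introduction

In a TDD cell, uplink (UL) and downlink (DL) transmissions draw on one supply of time slots. A packet sent from one user (UE) to another needs two of them, and waits at the base station (BS) in between. Whether a DL can use a slot therefore depends on what the UL has already delivered, so the queues of the cell interact. With bursty traffic, the natural performance measure is the stability region: the arrival rates that some scheduler can support.

For single-hop traffic this region is well understood. Tassiulas and Ephremides [2] described it by linear inequalities for ON/OFF links. Multiple rates were treated through queue-independent policies in [3] and through weighted-sum inequalities in [4]. The recent work [5] recovers the inequalities of [2] from the max-flow/min-cut theorem. For multi-hop traffic, [6] gives a general but implicit description. Optimal link selection for a single buffered relay was found in [7].

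The authors of [1] studied a cell with relayed (*UE2UE*) and direct (*UE2BS*) communications. Their main result [1, Theorems 6 and 7] lists points that generate the multi-user region. Their proof solves a birth-and-death chain for each BS queue under each priority policy, and then computes convex coefficients to reach a finite list. It takes as given that every scheduler is a mixture of priority policies.

We know of no other published proof. One could be assembled from general theory: pass from communications to links by [6], apply [2] or [5], eliminate the inequalities that separate a UL from its DL, and list the vertices by Edmonds' theorem [8]. The proof below uses none of these results. Its features are the following.

- One substitution turns the service rates of [1] into the winning probabilities of a lottery. A scheduler that never looks at the queues can run this lottery, so different communications no longer interact.
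- A bound on what a single slot can carry gives the converse for every scheduler. The two theorems of [1] then follow from one cycle of inclusions. The only outside tools are the separating hyperplane theorem and the law of large numbers.
- The proof needs the fractions $\alpha_i^*$ to lie in $[0,1]$. This is not stated in [1], but no valid case is lost: the formula is false whenever the condition fails. We also prove what remains true for arbitrary link probabilities.

Several ideas are borrowed. Queue-independent randomization appears in [3], [6], weighted-sum bounds in [4], sorting by weight in [8], and the balancing of a relay's two links in [7]. Lemma 2 is proved by Loynes' backward construction [9]. Our contribution is the substitution, the resulting proof, and the exact range of validity. The separate three-user, three-rate formulas of [1] are not reproved here, although Theorem 3 gives the region of that model.

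Section II sets out the model and Section III explains the idea for three users. Section IV states the results, Section V gives examples, and Section VI concludes. Proofs are in the Appendix, of which parts A to C form the whole proof of the main theorem.

## II. System Model

There are $N=K+U$ communications. Those with $i\le K$ are UE2UE and have $h_i=2$ links, a UL and a DL. Those with $i>K$ are UE2BS and have $h_i=1$ link, a UL. Vector inequalities are componentwise.

### A. Channels

In each slot, the UL of $i$ is ON with probability $p_i\in(0,1)$. For $i\le K$, its DL is ON with probability $q_i\in(0,1)$. Link states are independent across links and slots. An ON link can carry $r$ packets, where $r$ is a positive integer, and an OFF link carries none. In the notation of [1], $r$ is $r_1$, $p_i$ is $p_{i,s}$ or $p_{i-K,u}$, and $q_i$ is $p_{i,d}$.

A communication is *connected* in a slot if at least one of its links is ON. This has probability

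$$c_i=p_i+q_i-p_iq_i\quad(i\le K),\qquad c_i=p_i\quad(i>K).$$

### B. System of queues

Each communication has a source queue, and each UE2UE communication also has a queue at the BS. Buffers are unlimited and initially empty. Arrivals at the sources are i.i.d. over slots and independent of the channels, with finite mean vector $\lambda$.

A scheduling policy offers each slot to at most one link. It may use the channel states, the past, and randomization.

### C. Stability region definition

As in [1], a queue $Q$ is *stable* if

$$\lim_{z\to\infty}\lim_{t\to\infty}\mathbb P[Q(t)<z]=1.$$

The stability region $\mathcal R$ is the closure of the set of $\lambda$ for which some policy makes all queues stable.

A service vector supports all smaller arrival rates. We therefore read the operator $co$ of [1] as the downward closed convex hull:

$$co(V)=\{y\ge0:\ y\le v\text{ for some convex combination }v\text{ of points of }V\}.$$

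### D. Priority policies

Let $\Gamma$ be an ordering of the communications, and write $j<_\Gamma i$ if $j$ precedes $i$. Call a link *usable* if it is ON and its queue is nonempty. For $\alpha\in[0,1]^K$, the priority policy $(\alpha,\Gamma)$ serves the first communication with a usable link. If both links of that communication $i$ are usable, it chooses the UL with probability $\alpha_i$.

Put $D_i=1+p_i-2\alpha_ip_i$. After a common factor $q_i$ is cancelled, the service vectors of [1] are

$$\mu_i(\alpha,\Gamma)=r f_i\prod_{j<_\Gamma i}g_j,\tag{1}$$

where $f_i=p_i$ and $g_i=1-p_i$ for $i>K$, and

$$f_i=\frac{p_i}{2}\Big(1+\frac{1-p_i}{D_i}\Big),\qquad g_i=(1-p_i)\Big(1-\frac{p_i}{D_i}\Big)\qquad(i\le K).$$

We treat (1) as a definition. In [1], the fraction $\alpha_i$ runs from $0$ to

$$\alpha_i^*=\frac{q_i-p_i+p_iq_i}{2p_iq_i}.\tag{2}$$

### E. Our approach

We use two standard facts, one for each direction of the proof.

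**Lemma 1.** *Let $V\subset\mathbb R_+^n$ be finite and nonempty, and let $y\ge0$. Then $y\in co(V)$ if and only if $w\cdot y\le\max_{v\in V}w\cdot v$ for all $w\ge0$.*

*Proof.* See Appendix A.

**Lemma 2.** *Let $(a_t,u_t,d_t)$ be i.i.d. triples of nonnegative integers, with $u_t,d_t$ bounded and $\mathbb Ea_t<\min(\mathbb Eu_t,\mathbb Ed_t)$. Then the initially empty queues in series*

$$Q(t+1)=(Q(t)-u_t)^++a_t,\qquad B(t+1)=(B(t)-d_t)^++\min(Q(t),u_t)$$

*are both stable.*

*Proof.* See Appendix B.

## III. Three-UEs Scenario

We first describe the idea for $K=U=r=1$ and $0\le\alpha_1^*\le1$. Suppose the UE2UE communication receives a slot in which it is connected. Ignoring the queues, let it take its ON link, choosing the UL with probability $\alpha_1^*$ if both are ON. The value (2) is exactly the bias that gives the two links equal shares.

The relayed communication then acts like a single link that is ON with probability $c_1$ and needs two slots per packet. The two orderings give the corner points

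$$\Big(\frac{c_1}{2},\ (1-c_1)p_2\Big)\qquad\text{and}\qquad\Big(\frac{(1-p_2)c_1}{2},\ p_2\Big).$$

They generate the pentagon in $\mathbb R_+^2$ defined by

$$2\lambda_1\le c_1,\qquad\lambda_2\le p_2,\qquad2\lambda_1+\lambda_2\le1-(1-c_1)(1-p_2).$$

No scheduler can leave this pentagon. Each inequality says that a set of communications uses only slots in which one of them is connected.

## IV. Multi-UE Scenario

### A. Exact stability region

For a set $A$ of vectors $\alpha$, write

$$\mathcal C(A)=co\{\mu(\alpha,\Gamma):\ \alpha\in A,\ \Gamma\text{ any ordering}\}.$$

Let $\mathbb S_\alpha=\prod_{i\le K}\{0,\alpha_i^*\}$. The numbers $\alpha_i^*$ are fractions of time precisely when

$$0\le\alpha_i^*\le1\quad\text{for all }i\le K.\tag{3}$$

Since $2\alpha_i^*=1+1/p_i-1/q_i$, this means $|1/p_i-1/q_i|\le1$. It holds, for example, when $p_i=q_i$ or when both are at least $1/2$.

**Theorem 1.** *If (3) holds, then*

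$$\mathcal R=\mathcal C([0,\alpha^*])=\mathcal C(\mathbb S_\alpha)=\mathcal C(\{\alpha^*\}).$$

*If (3) fails, then $\mathcal R$ equals none of these three sets.*

*Proof.* See Appendix C.

The first two descriptions are Theorems 6 and 7 of [1]. The third uses $N!$ points instead of $2^KN!$.

### B. Arbitrary link probabilities

The next two results are not needed for Theorem 1, and neither assumes (3).

The theorems of [1] can also be read as statements about priority policies alone, with saturated sources and with $\alpha_i$ kept in $[0,1]$. The first result covers that reading.

**Theorem 2.** *Let the sources be saturated, and apply the policy $(\alpha,\Gamma)$ with $\alpha\in[0,1]^K$.*

1. *The BS queue of $i$ is stable if $\alpha_i<\alpha_i^*$ and unstable if $\alpha_i>\alpha_i^*$.*
2. *If $\alpha\le\alpha^*$, the source service rates and the delivery rates both equal $\mu(\alpha,\Gamma)$ almost surely.*
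3. *If $\alpha^*\ge0$ and $\hat\alpha_i=\min(1,\alpha_i^*)$, then $\mathcal C([0,\hat\alpha])=\mathcal C\big(\prod_i\{0,\hat\alpha_i\}\big)$.*

When (3) fails, this last polytope can be smaller than $\mathcal R$, as Section V shows. The correct region is an instance of the general theory in [2], [4], [6], and it also follows from our two lemmas. Let $i(\ell)$ denote the communication that owns link $\ell$.

**Theorem 3.** *Suppose, more generally, that link $\ell$ can carry $R_\ell$ packets in a slot, where the vectors $(R_\ell)_\ell$ are i.i.d. over slots and take finitely many values. Then $\mathcal R$ is the polytope of all $\lambda\ge0$ such that*

$$\sum_\ell w_\ell\lambda_{i(\ell)}\le\mathbb E\max_\ell w_\ell R_\ell\quad\text{for all }w\ge0.\tag{4}$$

*For ON/OFF links, (4) is equivalent to*

$$\sum_{\ell\in L}\lambda_{i(\ell)}\le r\,\mathbb P[\text{some link of }L\text{ is ON}]\quad\text{for every set }L\text{ of links}.\tag{5}$$

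*Proofs.* See Appendices D and E.

### C. Precision versus complexity

Theorem 1 also gives the approximation in [1, Theorem 10].

**Corollary 1.** *Assume (3), with all $p_i=p$ and all $q_i=q$. For $\epsilon>0$, let*

$$K_0=\left\lceil1+\frac{\log(\epsilon/(rp))}{\log(1-p)}\right\rceil,$$

*clipped to the range $0,\dots,N$. In each $\mu(\alpha,\Gamma)$ with $\alpha\in\mathbb S_\alpha$, set to zero the coordinates ranked after position $K_0$. Let $\tilde{\mathcal R}$ be the $co$ of the resulting points. Then*

$$\tilde{\mathcal R}\subseteq\mathcal R\subseteq\tilde{\mathcal R}+[0,\epsilon]^N.$$

*The same holds if only $\alpha=\alpha^*$ is used, which leaves $N!/(N-K_0)!$ points.*

*Proof.* See Appendix F.

## V. Numerical Results

Take $K=U=r=1$ and $p_2=1/2$. All values below are exact.

*1) Condition (3) holds.* Let $p_1=q_1=1/2$, so that $\alpha_1^*=1/2$. The region is generated by $(3/8,1/8)$ and $(3/16,1/2)$, which lie on the line $2\lambda_1+\lambda_2=7/8$. The points for $\alpha_1=0$ are $(1/3,1/6)$ and $(1/6,1/2)$. Both are redundant.

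*2) Condition (3) fails.* Let $p_1=1/4$ and $q_1=3/4$, so that $\alpha_1^*=11/6$. The formula of [1] admits $\lambda_1=13/32$, although the UL is ON only a quarter of the time.

Restricting $\alpha_1$ to $[0,1]$ errs in the other direction, since all the resulting points satisfy $2\mu_1+\mu_2\le3/4$. To do better, offer each slot to the first ON link in the order UL 1, UL 2, DL 1. The mean offers are $1/4$, $3/8$ and $9/32$. By Lemma 2, $\mathcal R$ contains $(1/4,3/8)$, where $2\lambda_1+\lambda_2=7/8$. Thus priorities among whole communications do not always suffice.

## VI. Conclusion

For independent ON/OFF links, the polytope of [1] is the stability region exactly when every $\alpha_i^*$ lies in $[0,1]$. In that case, a biased coin shares the slots of each relayed communication equally between its links, and no analysis of interacting queues is needed. Otherwise the links must be treated separately, and the region is given by (5).

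## Appendix

### A. Proof of Lemma 1

Necessity is clear. If $y\notin co(V)$, then $y$ lies outside the closed convex set $\mathrm{conv}(V)-\mathbb R_+^n$. By separation, there is a $w$ for which $w\cdot y$ exceeds the supremum of $w\cdot z$ over that set. This supremum is finite, so $w\ge0$, and it is at least $\max_{v\in V}w\cdot v$. ∎

### B. Proof of Lemma 2

Put $T=Q+B$. One slot maps $(Q,T)$ to

$$\big(\max(Q-u_t,0)+a_t,\ \max(T-d_t,Q)+a_t\big),$$

which is nondecreasing in $(Q,T)$. Extend the inputs to negative times, start empty at time $-n$, and let $(Q_n,T_n)$ be the state at time $0$. It has the law of $(Q(n),T(n))$ and is nondecreasing in $n$. It therefore suffices to prove that $\sup_nT_n<\infty$ almost surely, for then $Q_n$ and $T_n-Q_n$ are eventually constant.

Let $m\ge1$ bound $u_t$ and $d_t$. In the run started at $-n$, let $\tau\le0$ be the last time with $B<m$. Let $\sigma\le\tau$ be the last time up to $\tau$ with $Q<m$.

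Offers are fully used by $Q$ in slots $\sigma<t<\tau$, and by $B$ in slots $\tau<t<0$. For the slots $\sigma$ and $\tau$, note that $(z-s)^+\le m-s$ whenever $z,s\le m$. Hence

$$T_n\le2m+\sum_{\sigma\le t<0}a_t-\sum_{\sigma\le t<\tau}u_t-\sum_{\tau\le t<0}d_t.$$

Put $\delta=\min(\mathbb Eu_t,\mathbb Ed_t)-\mathbb Ea_t>0$. By the strong law, the right side is at most $-\delta|\sigma|+o(|\sigma|)$ as $\sigma\to-\infty$, uniformly in $\tau\in[\sigma,0]$. Its supremum over all pairs $\sigma\le\tau\le0$ is thus almost surely finite, and it does not depend on $n$. ∎

### C. Proof of Theorem 1

Step 1 rewrites (1). Steps 2 and 3 prove the first and last inclusions of

$$\mathcal R\subseteq\mathcal C(\{\alpha^*\})\subseteq\mathcal C(\mathbb S_\alpha)\subseteq\mathcal C([0,\alpha^*])\subseteq\mathcal R$$

under (3), the middle two being immediate. Step 4 treats the case where (3) fails.

***Step 1: The substitution.*** Put $x_i=h_if_i$. Then $x_i=p_i=c_i$ for $i>K$, and

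$$x_i=p_i+(1-p_i)\frac{p_i}{D_i}\qquad(i\le K).$$

In both cases $g_i=1-x_i$, so

$$\mu_i(\alpha,\Gamma)=\frac r{h_i}\,x_i\prod_{j<_\Gamma i}(1-x_j).\tag{6}$$

The quantity $D_i$ decreases in $\alpha_i$ and equals $p_i/q_i$ at $\alpha_i^*$. Hence, on $\alpha_i\le\alpha_i^*$, the number $x_i$ increases with $\alpha_i$ and satisfies $p_i\le x_i\le c_i$, with $x_i=c_i$ at $\alpha_i^*$. This step does not use (3).

***Step 2: $\mathcal R\subseteq\mathcal C(\{\alpha^*\})$.*** Suppose some policy stabilizes $\lambda$. Let $Y_i(t)$ count the packets of $i$ delivered in the first $t$ slots. A stable queue is $o(t)$ in probability, so $Y_i(t)/t\to\lambda_i$ in probability.

Fix $w\ge0$, and let a packet of $i$ earn $w_i/h_i$ for each link it crosses. A delivered packet has then earned $w_i$. Slot $s$ earns at most $rM_s$, where $M_s$ is the largest $w_i/h_i$ among the connected communications, or $0$ if there are none. Therefore

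$$w\cdot Y(t)\le r\sum_{s<t}M_s.$$

Let $\Gamma$ sort the communications by decreasing $w_i/h_i$, so that the first connected one attains $M_s$. The $M_s$ are i.i.d., and the law of large numbers and (6) give

$$w\cdot\lambda\le r\,\mathbb EM_0=r\sum_i\frac{w_i}{h_i}\,c_i\prod_{j<_\Gamma i}(1-c_j)=w\cdot\mu(\alpha^*,\Gamma).$$

By Lemma 1, $\lambda$ lies in the closed set $\mathcal C(\{\alpha^*\})$.

***Step 3: $\mathcal C([0,\alpha^*])\subseteq\mathcal R$.*** Let $\nu$ be a convex combination of points $\mu(\alpha,\Gamma)$ with $0\le\alpha\le\alpha^*$. In every slot, run the following lottery with fresh randomness.

1. Draw $(\alpha,\Gamma)$ according to the weights of the combination.
2. Each connected communication $i$ enters independently with probability $x_i/c_i$. The first entrant in $\Gamma$ wins.
3. The slot is offered to the winner's ON link, which sends as many packets as it can. If the winner $i$ has two ON links, the UL is chosen with probability $\alpha_i^*$. This is possible by (3).

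Given $(\alpha,\Gamma)$, communication $i$ wins with probability $x_i\prod_{j<_\Gamma i}(1-x_j)$. Winning depends on its own links only through the event that it is connected. By (2), a winner $i\le K$ therefore uses its UL with probability

$$\frac{p_i(1-q_i)+\alpha_i^*p_iq_i}{c_i}=\frac12.$$

It follows from (6) that each link of $i$ is offered $\nu_i$ packets per slot on average.

The offers are i.i.d. over slots and do not depend on the queues. By Lemma 2, the queues of $i$ are stable whenever $\lambda_i<\nu_i$ (for $i>K$, take $d_t=u_t$ and ignore $B$). All $\nu_i$ are positive, so taking the closure gives $[0,\nu]\subseteq\mathcal R$.

***Step 4: Necessity of (3).*** From (2),

$$\alpha_i^*p_iq_i=q_i-\frac{c_i}2,\qquad(1-\alpha_i^*)p_iq_i=p_i-\frac{c_i}2.$$

Thus $\alpha_i^*\notin[0,1]$ implies $c_i/2>\min(p_i,q_i)$. If $\Gamma$ puts $i$ first, then $\mu_i(\alpha^*,\Gamma)=rc_i/2$ exceeds the mean capacity of one link of $i$. Hence $\mu(\alpha^*,\Gamma)\notin\mathcal R$.

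This point belongs to all three sets, unless the box $[0,\alpha^*]$ is empty. In that case it still belongs to the other two, and $\mathcal C([0,\alpha^*])$ is empty while $0\in\mathcal R$. ∎

### D. Proof of Theorem 2

Step 1 treats one relayed communication alone, and Step 2 combines the communications. With saturated sources, packets move in batches of $r$, so we take $r=1$.

***Step 1: One communication.*** Drop the index $i$. When nonempty, the BS queue $B$ rises with probability $a=p(1-q+\alpha q)$ and falls with probability $b=q(1-\alpha p)$. When empty, it rises with probability $p$. We have $a-b=2pq(\alpha-\alpha^*)$. If $\alpha<\alpha^*$, this birth-and-death chain is positive recurrent and aperiodic, hence stable.

Let $S_n$ be the random walk whose steps are those $B$ would take if it were nonempty. Considering the last empty time for the upper bound, we get

$$S_n\le B(n)\le1+\max_{k\le n}(S_n-S_k).$$

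Almost surely, then, $B(n)\to\infty$ if $\alpha>\alpha^*$, and $B(n)=o(n)$ if $\alpha\le\alpha^*$.

In the latter case, let $\theta_n$ be the fraction of the first $n$ slots that begin with $B>0$. By the strong law for bounded martingale differences, the UL and DL transmit in fractions

$$(1-\theta_n)p+\theta_na+o(1)\qquad\text{and}\qquad\theta_nb+o(1)$$

of the first $n$ slots. The difference is $B(n)/n\to0$, so $\theta_n\to p/(p+b-a)=p/(qD)$. Both fractions tend to $p(1-\alpha p)/D=x/2$. The communication thus occupies a fraction $x$ of the slots.

***Step 2: All communications.*** The slots left to $i$ by its predecessors depend only on their channels and coins, which are independent of those of $i$. There are infinitely many such slots, since each $c_j<1$. On these slots $i$ evolves as if it were alone, which proves part 1.

If $\alpha\le\alpha^*$, then $i$ occupies a fraction $x_i$ of these slots. This is also true for $i>K$, where $x_i=p_i$. By induction along $\Gamma$, the slots left to $i$ have density $\prod_{j<_\Gamma i}(1-x_j)$. Together with (6), this proves part 2.

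Finally, the vector (6) is affine in each $x_i$ separately, and $x_i$ is monotone on $[0,\hat\alpha_i]$. Treating one coordinate at a time writes $\mu(\alpha,\Gamma)$ as a convex combination of its values at the corners of the box. This proves part 3. ∎

### E. Proof of Theorem 3

Let a packet earn $w_\ell$ for crossing link $\ell$. A slot earns at most $\max_\ell w_\ell R_\ell$, so the argument of Step 2 in Appendix C shows that (4) is necessary.

There are finitely many rules that choose a link as a function of $(R_\ell)_\ell$. Let $V$ be the set of their mean offer vectors. The right side of (4) equals $\max_{v\in V}w\cdot v$. By Lemma 1, (4) says exactly that $(\lambda_{i(\ell)})_\ell\in co(V)$, so it defines a polytope.

For such a $\lambda$, drawing a rule afresh in each slot, with suitable weights, offers each link $\ell$ a mean of at least $\lambda_{i(\ell)}$. Lemma 2 gives stability at $(1-\eta)\lambda$ for every $\eta\in(0,1)$, since communications of rate zero hold no packets. Hence $\lambda\in\mathcal R$.

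For ON/OFF links, (5) is (4) with $w$ the indicator of $L$. Conversely, integrating (5) with $L=\{\ell:w_\ell>s\}$ over $s>0$ gives (4). ∎

### F. Proof of Corollary 1

Steps 1 and 4 of Appendix C give $p\le x_i\le c_i\le h_ip$. By (6), the coordinate of rank $k$ is at most $rp(1-p)^{k-1}$, which is at most $\epsilon$ for $K_0<k\le N$.

Truncation only lowers the generating points, so $\tilde{\mathcal R}\subseteq\mathcal R$ by Theorem 1. Conversely, any $\lambda\in\mathcal R$ lies below a convex combination $\nu$ of the points $\mu(\alpha^*,\Gamma)$. Let $\tilde\nu$ be the same combination of the truncated points, so that $\nu_i-\tilde\nu_i\le\epsilon$ for all $i$. Then $\min(\lambda,\tilde\nu)$ belongs to $\tilde{\mathcal R}$, and $\lambda-\min(\lambda,\tilde\nu)\in[0,\epsilon]^N$. ∎

## References

[1] R. Ibrahim, M. Assaad, B. Sayrac, and A. Ephremides, "Stability analysis of TDD networks revisited: A trade-off between complexity and precision," arXiv:1711.02758, 2017.

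[2] L. Tassiulas and A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Inf. Theory*, vol. 39, no. 2, 1993.

[3] S. Shakkottai and A. L. Stolyar, "Scheduling for multiple flows sharing a time-varying channel: The exponential rule," *Amer. Math. Soc. Transl. Ser. 2*, vol. 207, 2002.

[4] H. Halabian, I. Lambadaris, and C.-H. Lung, "Explicit characterization of stability region for stationary multi-queue multi-server systems," arXiv:1112.0348, 2011.

[5] N. Soprano-Loto, U. Ayesta, and I. M. Verloop, "On the stability of scheduling under a randomly varying channel: Insights from generalised network flows and cephoids," arXiv:2612.22505, 2026.

[6] M. J. Neely, E. Modiano, and C. E. Rohrs, "Dynamic power allocation and routing for time-varying wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 23, no. 1, 2005.

[7] N. Zlatanov and R. Schober, "Buffer-aided relaying with adaptive link selection: Fixed and mixed rate transmission," arXiv:1207.4763, 2012.

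[8] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[9] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, no. 3, 1962.
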